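# Deterministic Gathering of Point Agents with One-Bit Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical, memoryless point agents in the plane that do not collide. An agent's only input is one continuously available bit: whether another agent lies in a fixed region, of unlimited range, attached to its body. Each agent turns at a constant rate, and the bit selects one of two velocities. Two results are proved for every number of agents and every initial constellation. First, for an explicit tapered sensing region, driving forward exactly when somebody is detected makes all agents converge to a single point. Second, for a sensing sector of any aperture in $[18^\circ,180^\circ)$, suitable velocities bring the swarm to bounded diameter, and keep it there, in time linear in the initial diameter. This order is optimal, and the constants do not depend on the number of agents. With a blind-zone, the second result holds for every aperture below $180^\circ$. Without one, sectors narrower than $18^\circ$ still gather the swarm. We give no time bound in that case or for convergence to a point. Above $180^\circ$, no deterministic rule gathers every swarm.

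## 1. Introduction

How little can agents sense and still gather? Known rules that bring any number of memoryless agents together use relative positions [3], bearings [4], or a coarse sensor locked on an assigned partner [5]; see [2] for a survey.

Barel, Dagès, Manor and Bruckstein [1] reduced the input to one anonymous bit. Their agents draw random headings at synchronized times and advance while the half-plane behind them is empty. For continuous sensing with a blind-zone of radius $\delta$, they proved gathering to a disc of radius $\delta$ in finite expected time. Both their bound and their simulated times grow with $1/\delta$ and with the number $n$ of agents, and they suggest that the blind-zone is indispensable. It is natural to ask whether one-bit sensing itself forces the randomness, the blind-zone, the residual radius, or the slowdown with $n$.

Deterministic one-bit rules have also been studied. Gauci et al. [6] proposed a controller for disc-shaped robots with a line-of-sight sensor. Daymude et al. [7] showed that it can deadlock for $n>3$, and analysed a sector sensor for one robot approaching a static one. Steinberg and Solovey [8] proved that no two-mode controller aggregates every number of colliding discs with line-of-sight sensors. Dovrat and Bruckstein [9] studied unicycles that switch between two turning radii according to a sector sensor. These agents have constant speed, so they form moving patterns and do not converge to a point.

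We keep the sensing assumptions of the continuous model of [1]: point agents, no collisions, unlimited range, and one bit read continuously. We show that none of the four limitations is forced by these assumptions.

The first algorithm makes any number of agents converge to one point (Theorem 2). The second reduces a swarm of diameter $D$ to bounded diameter in time $O(D)$, uniformly in $n$ (Theorem 7). It works for every sector narrower than a half-plane, provided there is a blind-zone or the aperture is at least $18^\circ$. Both algorithms are deterministic. To our knowledge, neither guarantee has been published for a memoryless rule using one anonymous presence bit. Theorem 9 shows that the half-plane of [1] is the limiting field of view.

Our first rule resembles the two-robot controller of [8], except that the agents keep turning while they drive. The rule we use with a blind-zone is the stop-and-go rule of [1] with steady turning, and is of the same type as the controller of [6]. The proofs borrow Razumikhin's device of maximizing over a time window, LaSalle's invariance argument (see [11] for both), and the periodic correction terms of averaging theory.

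## 2. The spinning agents

There are $n\ge2$ agents, with positions $p_i(t)\in\mathbb R^2$ and headings $\psi_i(t)$. Write
$$e(\varphi)=(\cos\varphi,\sin\varphi),\qquad d_{ij}=\|p_i-p_j\|,\qquad D(t)=\max_{i,j}d_{ij}(t).$$

### 2.1. Sensing

Agent $i$ monitors the open region
$$S_i=\{p_i+r\,e(\psi_i-\beta):\ r>\delta,\ 0<\beta<w(r)\},$$
where $\delta\ge0$ is the radius of the blind-zone. The heading is thus the left edge of the field of view. We use two shapes.

* A *sector* of aperture $\alpha>0$ has $w\equiv\alpha$.
* The *horn* has $\delta=0$ and $w(r)=\min\{\alpha,\ r/400\}$, with $\alpha=\pi/12$.

Let $S_i^*$ be the closure of $S_i$ with the point $p_i$ removed. The reading $b_i(t)\in[0,1]$ is measurable and satisfies, for almost every $t$,
$$b_i=1\ \text{ if }S_i\text{ contains an agent},\qquad b_i=0\ \text{ if }S_i^*\text{ contains no agent}.\tag{1}$$
Intermediate values can occur only while an agent is on the boundary of the region. They represent rapid switching, as is usual for discontinuous feedback [10]. Coincident agents do not detect each other.

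### 2.2. Timing and the Motion Law

A rule consists of two vectors $v_0,v_1$. With $Q_\psi$ denoting rotation by $\psi$, the motion law is
$$\dot\psi_i=1,\qquad \dot p_i=Q_{\psi_i}\big(b_iv_1+(1-b_i)v_0\big).\tag{2}$$
Each mode is a rotation about a point fixed in the body. A two-wheeled robot whose axle passes through both points therefore implements (2) with two settings of its wheel speeds.

A *trajectory* is a Lipschitz solution of (1)–(2). Initial positions and headings are arbitrary, and uniqueness is not assumed. A rule *gathers* if there is a constant $C$, independent of $n$, such that every trajectory has $D(t)\le C$ from some time on.

A *smoothed solution* solves (2) with the reading
$$b_i=\min\{1,\ k\max_j\operatorname{dist}(p_j,\mathbb R^2\setminus S_i)\},\qquad k\ge1.$$
This reading is Lipschitz in the positions, so smoothed solutions exist and are unique.

**Lemma 1.** *Suppose that $\delta>0$, or that $v_0=0$, $v_1=(1,0)$ and $w\le\alpha<\pi/2$. Fix the functions $\psi_i$. A locally uniform limit of trajectories, or of smoothed solutions with $k\to\infty$, is a trajectory. In particular, trajectories exist from every initial state.*

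The proof is in Appendix A.

Given a unit vector $\nu$, the *phase* of a direction $e(\varphi)$ relative to $\nu$ is $s=\varphi-\arg\nu-\pi/2$ modulo $2\pi$. Then
$$\nu\cdot e(\varphi)=-\sin s.$$
If $\nu$ points up, directions with phase in $(0,\pi)$ descend and those with phase in $(\pi,2\pi)$ ascend. The direction $-\nu$ has phase $\pi/2$. The phase of an agent is the phase of its heading. At distance $r$, an agent of phase $s$ sees the phases between $s-w(r)$ and $s$.

We often use the fact that, almost everywhere, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of each function attaining it.

## 3. Gathering to a point

In this section $\delta=0$, and an agent drives forward exactly when it detects somebody:
$$\dot\psi_i=1,\qquad \dot p_i=b_i\,e(\psi_i).\tag{3}$$
Under this rule distances between agents can increase, and agents can leave the convex hull. We will show that a suitable enclosing disc nevertheless shrinks.

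### 3.1. Proof of Convergence

**Theorem 2.** *The following hold for every $n$ and every trajectory of (3).*

*(a) With the horn, all agents converge to the same point.*

*(b) With a sector of aperture $\alpha<\pi/2$ and no blind-zone, $\limsup_{t\to\infty}D(t)\le2R_0$, where $R_0$ depends only on $\alpha$.*

#### 3.1.1. Preliminaries

Since $\alpha<\pi/2$, we have $1-\cos\alpha=2\sin^2(\alpha/2)<\sqrt2\sin(\alpha/2)$. Choose $\eta\in(0,\alpha/2)$ and define $R_0$ so that
$$1-\cos\alpha<\sqrt2\,\sin(\alpha/2-\eta),\qquad R_0=\frac{2\pi}{\sin\eta\,\sin(\pi/4-\alpha/2)}.\tag{4}$$
For the horn take $\eta=\pi/48$. Then $R_0<160$ and $4\pi/\sin\eta>190$.

For $t\ge2\pi$, let $\Gamma(t)$ be the set of points visited by the agents during $[t-2\pi,t]$. Let $B(t)$ be the smallest closed disc containing $\Gamma(t)$, and let $R(t)$ be its radius. Both depend continuously on $t$. Every closed half of the circle $\partial B(t)$ meets $\Gamma(t)$, since otherwise the disc could be shifted and shrunk.

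For an agent on a circle, phases are taken relative to the outward normal.

**Lemma 3.** *Let agent $i$ lie on the boundary of a disc $B$ of radius $R>0$, with phase $s$. Then $S_i^*\cap B=\emptyset$ if $s\in(\pi+\alpha,2\pi]$. For the horn and $R<200$, the same holds for all $s\in[\pi,2\pi]$.*

*Proof.* A point of $B$ at distance $r>0$ from $p_i$ lies in a direction of phase $\sigma\in(0,\pi)$ with $\sin\sigma\ge r/(2R)$. Points of $S_i^*$ at that distance have phases in $[s-w(r),s]$. In the first case this interval lies in $(\pi,2\pi]$. In the second it lies in $[\pi-w(r),2\pi]$, whereas
$$\pi-\sigma\ge\sin\sigma\ge\frac r{2R}>w(r).\qquad\square$$

In a large disc, the phases in $[\pi,\pi+\alpha]$ could let an agent escape. The next lemma shows that an agent is always drawn inward before it reaches them.

**Lemma 4.** *If $R(t)\ge R_0$, then at time $t$ no agent on $\partial B(t)$ has phase in $[\pi,\pi+\alpha]$.*

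*Proof.* Suppose that $z=p_i(t)\in\partial B(t)$ and that $i$ has phase $s\in[\pi,\pi+\alpha]$. Keep the outward normal $\nu$ at $z$ fixed. During $[t-s,t]$ the phase of $i$ runs from $0$ to $s$. Since $p_i(t-s)\in B(t)$,
$$0\le\nu\cdot\big(z-p_i(t-s)\big)=-\int_0^s b_i(t-s+\sigma)\sin\sigma\,d\sigma.\tag{5}$$

The chords from $z$ with phases in $[\pi/4-\alpha/2,\ 3\pi/4-\alpha/2]$ end on a closed half-circle. One of them, of phase $\sigma_0$, therefore ends at a point $q\in\Gamma(t)$. By (4),
$$\|q-z\|=2R(t)\sin\sigma_0\ge4\pi/\sin\eta.$$

Let $j$ be an agent that visited $q$. Speeds are at most $1$, so throughout $[t-2\pi,t]$ the vector $p_j-p_i$ is within $4\pi$ of $q-z$. Its phase is thus within $\eta$ of $\sigma_0$. For the horn, its length exceeds $190-4\pi>400\alpha$, so the aperture at that distance is $\alpha$.

It follows that $b_i=1$ while the phase of $i$ lies in $(\sigma_0+\eta,\ \sigma_0+\alpha-\eta)\subset(0,\pi)$. The integral of $\sin\sigma$ over this interval is
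$$2\sin(\sigma_0+\alpha/2)\sin(\alpha/2-\eta)\ge\sqrt2\,\sin(\alpha/2-\eta).$$
Only phases in $[\pi,s]$ contribute positively to the right side of (5), and they contribute at most $1-\cos\alpha$. By (4) that side is negative, a contradiction. $\square$

#### 3.1.2. The Lyapunov Function

The radius $R(t)$ serves as a Lyapunov function.

**Lemma 5.** *With the horn, a disc of radius less than $200$ that contains all agents contains them forever. If the sensor is the horn, or if $R(t)\ge R_0$, all agents remain in $B(t)$ during some interval $[t,t+\varepsilon]$.*

*Proof.* Let $o$ be the centre of the disc in question and put $\mu(\tau)=\max_i\|p_i(\tau)-o\|$. For almost every $\tau$ with $\mu>0$ we have $\dot\mu=-b_i\sin s$, where $i$ attains the maximum and $s$ is its phase on the circle of radius $\mu$ about $o$.

By Lemma 3 and (1), $\dot\mu\le0$ unless $s\in(\pi,\pi+\alpha]$. For the horn with $\mu<200$ there is no exception. This proves the first assertion, and also the second when $R(t)<R_0$.

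Now let $R(t)\ge R_0$. For $\tau$ near $t$, only agents that were on $\partial B(t)$ at time $t$ can be outside $B(t)$. By Lemma 4 and continuity, their phases stay out of $[\pi,\pi+\alpha]$ for a short time. During that time $\dot\mu\le0$ almost everywhere on $\{\mu>R(t)\}$. Hence $\mu\le R(t)$. $\square$

Under the hypothesis of the second assertion, $\Gamma(\tau)\subset B(t)$ for $\tau\in[t,t+\varepsilon]$. The smallest enclosing disc is unique, so
$$R(\tau)\le R(t),\quad\text{with equality only if }B(\tau)=B(t).\tag{6}$$
By continuity, $R$ is nonincreasing for the horn, and $\max\{R,R_0\}$ is nonincreasing for the sector.

It remains to rule out agents taking turns on the boundary of a fixed disc.

**Lemma 6.** *With the horn, no trajectory defined for all $t\in\mathbb R$ has constant $R(t)>0$. With the sector, none has constant $R(t)\ge R_0$.*

*Proof.* Suppose there is such a trajectory. By (6) and continuity, $B(t)$ is a fixed disc $B$. We claim that an agent located at $z\in\partial B$ at time $t_*$ has been at $z$ throughout some interval $[t_*-\varepsilon,t_*]$.

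Let $\nu$ be the outward normal at $z$, and call $y_j=\nu\cdot(p_j-z)$ the height of agent $j$. All heights are nonpositive, and $z$ is the only point of $B$ at height $0$. Let $A$ be the set of agents at $z$ at time $t_*$. Let $A'\subset A$ consist of those for which the claim fails, and suppose $A'\neq\emptyset$.

A member of $A$ whose phase at $t_*$ is in $(0,\pi]$ has nonincreasing height just before $t_*$. Its height ends at $0$, so it satisfies the claim. Thus every $j\in A'$ has phase in $(\pi,2\pi]$ at $t_*$. If $R\ge R_0$, Lemma 4 places this phase in $(\pi+\alpha,2\pi]$. In all cases Lemma 3 gives $S_j^*(t_*)\cap B=\emptyset$.

Choose $\varepsilon<\pi$ so small that the following hold for all $t\in[t_*-\varepsilon,t_*)$ and $j\in A'$.

1. The members of $A\setminus A'$ are at $z$.
2. No agent outside $A$ is in $S_j^*$. This is possible because at time $t_*$ those agents are outside the closure of $S_j$.
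3. The phase of $j$ is in $(\pi,2\pi)$, and any member of $A$ lying in $S_j^*$ is strictly higher than $j$.

For item 3, the direction to such a member has phase in $[s-w(r),s]$, where $s$ is the phase of $j$ and $r\le2\varepsilon$. This interval lies in $(\pi,2\pi)$ for small $\varepsilon$, either because the phase at $t_*$ exceeds $\pi+\alpha$ or because $w(r)\le r/400$.

For $j\in A'$ and these times,
$$z-p_j(t)=\int_t^{t_*}b_j(\tau)\,e(\psi_j(\tau))\,d\tau,\qquad\int_t^{t_*}b_j(\tau)\,d\tau>0.$$
Hence $y_j(t)<0$. Moreover, the heading turns left by less than $\pi$ during $[t,t_*]$, so $z$ is strictly to the left of the heading line of $j$ at time $t$. The set $S_j^*$ lies on or to the right of that line. Therefore $z\notin S_j^*$.

By items 1–3, a highest member of $A'$ has no agent in $S_j^*$, so its reading is $0$. Thus $\max_{j\in A'}y_j$ is constant on $[t_*-\varepsilon,t_*]$. It is negative at the left end and zero at the right end. This contradiction proves the claim.

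The claim also applies at the left endpoint of any interval that an agent spends at $z$. So an agent on $\partial B$ has been at the same point at all earlier times. The set $\Gamma(0)$ meets $\partial B$ in at least two points. Consequently two agents stand still at distinct points for all $t\le-2\pi$. But each of them has the other in its open sensing region during part of every turn, and must then move. $\square$

To complete the proof of Theorem 2, suppose that $R(t)\to R_*$, where $R_*>0$ for the horn or $R_*>R_0$ for the sector. Shift time by $2\pi k$ and move the centre of $B(2\pi k)$ to the origin. The headings are unchanged. By the Arzelà–Ascoli theorem and Lemma 1, a subsequence converges to a trajectory on $\mathbb R$ with $R\equiv R_*$. This contradicts Lemma 6.

Part (b) follows. For the horn we get $R(t)\to0$. By Lemma 5, for all large $t$ the agents never leave $B(t)$ after time $t$. Their positions therefore converge to a common limit. $\square$

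## 4. Gathering in linear time

We now let an agent retreat when it sees nobody. The aim is to make the whole outer layer of the swarm recede at a fixed rate, however many agents it contains.

For a sector of aperture $\alpha$, the *stop-and-go rule* with speed $\rho$ is
$$v_1=0,\qquad v_0=-\rho\,e(-\alpha/2).\tag{7}$$
As in [1], the agent travels directly away from its field of view while that field is empty.

### 4.1. Proof of Convergence

**Theorem 7.** *Let the sensor be a sector of aperture $\alpha<\pi$, and assume that either (i) $\delta>0$, or (ii) $\delta=0$ and $\alpha\ge\pi/10$. There are vectors $v_0,v_1$ and constants $\kappa,C>0$, depending only on $\alpha$ and $\delta$, such that*
$$D(t)\le C+\max\{D(0)-\kappa t,\ 0\}\qquad(t\ge0)\tag{8}$$
*for every $n$, every trajectory and every smoothed solution. In case (i), rule (7) works for all sufficiently small $\rho>0$.*

Agents of bounded speed need time of order $D(0)$ to gather, so the order is optimal. Lemma 1 does not cover the rule used in case (ii). This is why smoothed solutions are included: they always exist, and (8) passes to their limits.

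#### 4.1.1. Preliminaries

Let $f_b(s)$ be the $\nu$-component of the velocity of an agent with reading $b\in\{0,1\}$ and phase $s$ relative to $\nu$. This function does not depend on $\nu$.

Fix a small $\eta\in(0,\alpha/2)$, unrelated to that of Section 3, and closed intervals of phases
$$I\subset[\pi+\alpha+\eta,\ 2\pi-\eta],\qquad J=[\pi/2+\eta,\ \pi/2+\alpha-\eta].$$
For phases in $I$ the whole sector points upward. For phases in $J$ it contains the direction $-\nu$. Define the $2\pi$-periodic function
$$f=f_0\ \text{ on }I,\qquad f=f_1\ \text{ on }J,\qquad f=\max\{f_0,f_1\}\ \text{ elsewhere}.$$
We will show that $f$ bounds the outward velocity of a suitably chosen outermost agent. No assumption is made about its reading outside $I\cup J$, which is why $n$ does not enter.

#### 4.1.2. The Lyapunov Function

**Lemma 8.** *Suppose that a $2\pi$-periodic Lipschitz function $g\ge0$ satisfies $g'+f\le-\kappa<0$ almost everywhere. Suppose also that either $g=0$ on $I$, or $\max g<\frac\delta2\sin\eta$. Then (8) holds with $C$ independent of $n$.*

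*Proof.* Let $G=\max g$, let $\Lambda$ be a Lipschitz constant of $g$, and let $V=\max\{\|v_0\|,\|v_1\|\}$. Put
$$D_1=\max\Big\{4V,\ \frac{4\Lambda V}{\kappa},\ \frac{2\Lambda+1}{\sin\eta},\ \delta+1\Big\}.$$
For $p_i\ne p_j$, let $s_{ij}$ be the phase of $i$ relative to $\nu_{ij}=(p_i-p_j)/d_{ij}$. Define
$$\mathcal L_{ij}=d_{ij}+g(s_{ij})+g(s_{ji}),\qquad\mathcal L=\max_{i,j}\mathcal L_{ij}.$$
Then $D\le\mathcal L\le D+2G$. Consider times at which $D>D_1+2G$. At these times $\mathcal L$ is locally Lipschitz, and every maximizing pair has $d_{ij}>D_1$. Fix such a pair.

*If $s_{ij}\in J$, then $b_i=1$.* The direction from $i$ to $j$ has phase $\pi/2$. So $j$ lies in $S_i$, at distance at least $\min\{d_{ij}\sin\eta,\ d_{ij}-\delta\}\ge1$ from its boundary. Both the exact and the smoothed readings equal $1$.

*If $s_{ij}\in I$, then $b_i=0$.* Suppose that an agent $l$ lies in $S_i^*$, at distance $r$ from $i$. Then $r>0$ and $r\ge\delta$. The direction to $l$ has phase in $[\pi+\eta,2\pi-\eta]$, so
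$$d_{lj}\ge\nu_{ij}\cdot(p_l-p_j)\ge d_{ij}+r\sin\eta.$$
The component of $p_l-p_j$ orthogonal to $\nu_{ij}$ is at most $r$. Hence the angle at $p_j$ between $p_i$ and $p_l$ is at most $r/d_{ij}$, and $g(s_{jl})\ge g(s_{ji})-\Lambda r/d_{ij}$. Since $g(s_{lj})\ge0$,
$$\mathcal L_{lj}-\mathcal L_{ij}\ge r\sin\eta-\frac{\Lambda r}{d_{ij}}-g(s_{ij})\ge\frac r2\sin\eta-g(s_{ij})>0.$$
The last inequality holds under either hypothesis on $g$. It contradicts maximality, so $S_i^*$ contains no agent.

The same two statements hold for $j$. Therefore $\dot d_{ij}\le f(s_{ij})+f(s_{ji})$.

Whenever $d_{ij}>D_1$ we have $|\dot s_{ij}-1|\le2V/d_{ij}\le1/2$. The phases thus spend zero time in any null set, and the chain rule applies to $g$ almost everywhere. It gives
$$\dot{\mathcal L}\le(f+g')(s_{ij})+(f+g')(s_{ji})+\frac{4\Lambda V}{d_{ij}}\le-\kappa.$$
Each maximal time interval on which $D>D_1+2G$ starts at time $0$ or at a time when $D=D_1+2G$. Integrating from its start yields
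$$D(t)\le\max\{D(0)-\kappa t,\ D_1+2G\}+2G.\qquad\square$$

#### 4.1.3. Choice of the Velocities

We prove Theorem 7 by constructing $g$. Write $a=\alpha/2$.

*Case (i).* For rule (7), $f_1=0$ and $f_0(s)=\rho\sin(s-a)$. Take $I=[\pi+\alpha+\eta,\ 2\pi-\eta]$.

At $\eta=0$, the interval $I$ contributes $-2\rho\cos a$ to the integral of $f$ over a period. Each of $(a,\pi/2)$ and $(\pi/2+\alpha,\pi+a)$ contributes $\rho(1-\sin a)$. Elsewhere $f=0$. The total is
$$-2\rho(\cos a+\sin a-1)<0,$$
because $0<a<\pi/2$. Fix $\eta>0$, independent of $\rho$, for which the mean of $f$ is still negative, and call this mean $-\kappa$.

Let $g$ be the primitive of $-(f+\kappa)$ with minimum $0$. It is periodic, and $\max g\le4\pi\rho$. Lemma 8 applies whenever $\rho<\delta\sin\eta/(8\pi)$.

*Case (ii).* Here $g$ must vanish on $I$. For parameters $\lambda>0$ and $\zeta\in[\alpha,\pi)$, set
$$v_1=e(2\eta),\qquad v_0=-\lambda\,e(-\zeta),\qquad I=[\pi+\zeta+\eta,\ 2\pi-\eta].$$
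Then $f_1(s)=-\sin(s+2\eta)$ and $f_0(s)=\lambda\sin(s-\zeta)$. Appendix B shows that $\lambda$ and $\zeta$ can be chosen so that, at $\eta=0$,
$$M(\sigma):=\int_0^\sigma f(s)\,ds<0\qquad\text{for }0<\sigma\le\pi+\zeta.\tag{9}$$

Now take $\eta>0$ small, and put $s_0=-\eta$ and $s_1=\pi+\zeta+\eta$. Both $f_0$ and $f_1$ are strictly negative on $[s_0,\zeta/2]$. As $\eta\to0$, the function $f$ converges boundedly almost everywhere. So (9) gives $\int_{s_0}^\sigma f<0$ for all $\sigma\in[\zeta/2,s_1]$. We can therefore choose $\kappa\in(0,\lambda\sin\eta]$ such that
$$F(\sigma):=\int_{s_0}^\sigma(f+\kappa)\,ds\le0\qquad\text{on }[s_0,s_1].$$

Define
$$g(s)=\max_{s\le\sigma\le s_1}F(\sigma)-F(s)\ \text{ on }[s_0,s_1],\qquad g=0\ \text{ on }I.$$
Since $g(s_0)=g(s_1)=0$, this extends to a nonnegative periodic Lipschitz function. The maximum is nonincreasing in $s$, so $g'\le-(f+\kappa)$ almost everywhere on $[s_0,s_1]$. On $I$ we have $g'+f=f_0\le-\lambda\sin\eta\le-\kappa$. Lemma 8 completes the proof. $\square$

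## 5. Wide fields of view

For the half-plane with a blind-zone, steady turning still gives a time bound independent of $n$, but the bound is quadratic. Wider sectors do not allow deterministic gathering.

**Theorem 9.** *(a) Let the sensor be a sector with $\alpha=\pi$ and $\delta>0$, and use rule (7) with $\rho\le\delta/4$. For every $n$ and every trajectory, $D(t)\le2\delta$ whenever*
$$t\ge5\pi\Big(1+\frac{8D(0)^2}{\rho\delta}\Big).$$
*For this rule the order $D(0)^2/(\rho\delta)$ cannot be improved.*

*(b) Let the sensor be a sector with $\alpha>\pi$ and $\delta\ge0$. For every deterministic rule acting in the body frame and shared by all agents, even one with memory, there are swarms of arbitrarily large diameter whose mutual distances never change.*

*Proof.* (a) Let $u_i$ be the direction of travel of agent $i$. If $d_{ij}>\delta$ and $i$ is moving, then $u_i\cdot(p_j-p_i)\ge0$. So $\max\{d_{ij},\delta\}$ never increases, as observed in [1].

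Suppose $D=D(t_0)\ge2\delta$, and put $\gamma=\delta/(8D)$ and $h=\rho\gamma$. Assume that $d_{ij}(t_0+5\pi)>D-h$ for some pair. Then $D-h<d_{ij}\le D$ throughout $[t_0,t_0+5\pi]$. The angle from $p_j-p_i$ to $u_i$ increases at a rate in $[1/2,3/2]$. It therefore crosses $[-\gamma,\gamma]$ modulo $2\pi$, and the crossing takes time at least $4\gamma/3$.

During the crossing, an agent $l\in S_i^*$ at distance $r\ge\delta$ from $i$ would satisfy
$$d_{jl}^2\ge d_{ij}^2+r^2-2rD\gamma>D^2-2Dh+\tfrac34\delta^2>D^2.$$
This is impossible. So $i$ moves at full speed, and $d_{ij}$ drops by at least $\frac43\rho\gamma\cos\gamma>h$, a contradiction. Hence $D(t_0+5\pi)\le D-h$, and $D^2$ drops by at least $\rho\delta/8$. The upper bound follows.

For the lower bound, start from a large regular $n$-gon of side $4\delta$, with rotationally symmetric headings. Smoothed solutions preserve the symmetry by uniqueness, so Lemma 1 gives a symmetric trajectory. Until the radius has halved, an agent can move only when $u_i$ is within $\pi/n$ of the direction to the centre. That angle increases at a rate in $[1/2,3/2]$. In time $T$ the agent therefore travels $O(\rho(T+1)/n)$. The radius is of order $n\delta$, so halving it takes time $\Omega(n^2\delta/\rho)=\Omega(D(0)^2/(\rho\delta))$.

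(b) Choose $n$ with $\pi-2\pi/n>2\pi-\alpha$. Place the agents on a regular $n$-gon of side greater than $\delta$, with equal headings and equal internal states. The directions from a vertex to its two neighbours differ by $\pi-2\pi/n$, so they cannot both lie in the unseen arc. Every agent reads $1$, whatever the common heading. All agents thus perform the same motion, and the polygon is only translated. $\square$

## 6. Conclusion

For point agents with continuous sensing of unlimited range, one bit and two velocities suffice for any number of agents to converge to a point. With a different sensor and different velocities, they suffice for gathering to bounded diameter in optimal time, independently of the size of the swarm. The results for sectors are as follows, with all time bounds uniform in $n$.

| Aperture | With a blind-zone | Without a blind-zone |
|---|---|---|
| $0<\alpha<18^\circ$ | time $\Theta(D)$ | gathers; no time bound proved |
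| $18^\circ\le\alpha<180^\circ$ | time $\Theta(D)$ | time $\Theta(D)$ |
| $\alpha=180^\circ$ | worst-case time $\Theta(D^2)$ for rule (7) | not settled |
| $\alpha>180^\circ$ | no deterministic rule gathers | no deterministic rule gathers |

The proof of Theorem 2 uses compactness and gives no rate. We do not know whether a plain sector can also give convergence to a point. Collisions, finite sensing range, and the unit-jump algorithm of [1] are not treated here.

## Appendix A. Proof of Lemma 1

Let $p^k\to p$ locally uniformly. Pass to a subsequence along which the readings $b_i^k$ converge weak-$*$ to functions $b_i$ with values in $[0,1]$. Then $p$ and $b$ satisfy (2).

If some agent is in $S_i$ at time $t_0$, then $b_i^k=1$ near $t_0$ for large $k$. If no other agent is in the closure of $S_i$, then $b_i^k=0$ near $t_0$ for large $k$. This proves the first condition in (1), and the second when $\delta>0$.

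It remains to prove the second condition for rule (3). At almost every time $t_0$, equation (3) holds and coincident agents have equal velocities. Suppose that at such a time $b_i(t_0)>0$ although $S_i^*$ contains no agent.

Let $A$ be the set of agents at $p_i(t_0)$. They have the same nonzero velocity, and hence the same heading direction $\nu$. For $t$ near $t_0$ and large $k$, a member of $A$ can detect only members of $A$. Since $\alpha<\pi/2$, every direction it senses has a positive $\nu$-component. So a member maximizing $\nu\cdot p_j^k$ has reading $0$, and $\max_{j\in A}\nu\cdot p_j^k$ is constant near $t_0$.

The limit $\max_{j\in A}\nu\cdot p_j$ is then constant too. But its derivative at $t_0$ is $b_i(t_0)>0$, a contradiction.

Existence follows by applying the Arzelà–Ascoli theorem to the smoothed solutions. $\square$

## Appendix B. Proof of (9)

Here $f_1(s)=-\sin s$, $f_0(s)=\lambda\sin(s-\zeta)$ and $J=[\pi/2,\pi/2+\alpha]$.

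*The range $\pi/2\le\alpha<\pi$.* Take $\lambda=1$ and $\zeta=\alpha$. Then $f<0$ on $(0,\pi)$ and $f>0$ on $(\pi,\pi+\alpha)$. It suffices to check $M(\pi+\alpha)$.

We have $f_0-f_1=2\cos a\,\sin(s-a)$. Outside $J$ this is positive exactly on $(a,\pi/2)$ and $(\pi/2+\alpha,\pi+a)$. Also $\int_0^{\pi+\alpha}f_1=-2\cos^2a$. Hence
$$M(\pi+\alpha)=-2\cos^2a+4\cos a\,(1-\sin a)=2\cos a\,(2-\cos a-2\sin a).$$
The function $\cos a+2\sin a$ is concave on $[\pi/4,\pi/2]$, with endpoint values $3/\sqrt2>2$ and $2$. It therefore exceeds $2$ on $[\pi/4,\pi/2)$, and $M(\pi+\alpha)<0$.

*The range $\pi/10\le\alpha<\pi/2$.* Both $1-\cos\alpha$ and $1-\cos(\pi/4)$ are less than $\sin\alpha$. For the latter, note that $1-\cos(\pi/4)<0.3<\sin(\pi/10)$. We may thus choose $\zeta$ with
$$\max\{\alpha,\pi/4\}<\zeta<\pi/2,\qquad1-\cos\zeta<\sin\alpha.$$

The function $f$ is negative on $(0,\zeta)$, positive on $(\zeta,\pi/2)$, negative on $J$, and positive on $(\pi/2+\alpha,\pi+\zeta)$. It suffices to check $M(\pi/2)$ and $M(\pi+\zeta)$. On $(0,\pi/2)$ we have $|f|\le\lambda$. As $\lambda\to0$, dominated convergence gives
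$$\frac{M(\pi/2)}{\lambda}\to\int_0^{\pi/2}\sin(s-\zeta)\,ds=\cos\zeta-\sin\zeta<0,$$
$$M(\pi+\zeta)\to\int_Jf_1+\int_\pi^{\pi+\zeta}f_1=-\sin\alpha+1-\cos\zeta<0.$$
Any sufficiently small $\lambda>0$ therefore gives (9). $\square$
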